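\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}

\title{Prediction-Powered Communication without Feedback:\\ Distortion Guarantees at the Optimal Rate Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Devices that share a predictor can compress a stream with zero delay, but a lost packet leaves them with different contexts. Zecchin et al.\ obtained per-sequence distortion guarantees in this setting by assuming perfect ACK/NACK feedback, with no guarantee on the bit rate. In this paper, we remove the feedback link and determine the best possible multiplicative rate guarantee. Consider any zero-delay code for an error-free channel, an erasure rate $A$, and a budget $\delta\in(A,1)$ on the fraction of slots in which the reconstruction may differ from the error-free one. We show that the budget can be met on every source sequence, without feedback, by multiplying the error-free rate by any factor above
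\[
\kappa^*(A,\delta)=\inf_{k\ge0,\ 1\le\rho<\delta/A}\left\{\sum_{j=1}^k(1-\rho^{-j})+\frac{1}{\rho^k(\delta-\rho A)}\right\}
\]
and adding a number of bits per slot that depends on neither the alphabet nor the predictor. No deterministic code attains a factor below $\kappa^*(A,\delta)$, even for first-order Markov predictors. With feedback, we show that the optimal factor is $\delta/(\delta-A)$. On Gilbert-Elliott channels, our codes also reduce the bound on the excess distortion after $T$ slots from order $\sqrt{(\log T)/T}$ to order $1/T$, with high probability and simultaneously for all $T$.
\end{abstract}

\section{Introduction}
\subsection{Context and Motivation}

Future wireless devices are expected to carry powerful sequence models. When both ends of a link hold the same model, the transmitter only needs to describe what the model fails to predict \cite{llmzip}. The savings are fragile, however. Each packet is interpreted through a context built from earlier packets, so one loss can make all later packets unreadable.

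Zecchin, Ganesan, Durisi, Popovski, and Simeone \cite{ppc} studied this problem for zero-delay transmission of individual sequences. Their main results \cite[Theorems 3--5]{ppc} concern a packet erasure channel with instantaneous and noiseless ACK/NACK feedback, and a distortion measure bounded by $D_{\max}$. If the erasure rate is below a design threshold smaller than $D/D_{\max}$, their schemes keep the average distortion below $D$, up to a vanishing term, for every source sequence.

These results leave two questions open. The first is whether feedback is needed, since it may be slow or absent on broadcast and long-distance links. The second is how many bits the guarantee costs. The two must be answered together, because sending every symbol uncompressed meets the distortion target with no feedback at all.

The rate question matters even with feedback. Suppose that the predictor assigns probability $\frac12\one\{x=x_1\}+\frac1{2|\cX|}$ to a symbol $x\in\cX$, where $x_1$ is the first symbol of its context. Let the source be $u,u,\dots$, and erase only the first packet. In the scheme CA-OCRDC of \cite{ppc}, both ends then store the receiver's guess as $x_1$. If the guess is not $u$, every later correct symbol costs about $\log|\cX|$ bits. Without that single erasure, it would cost one bit.

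\subsection{Related Work}

Zero-delay coding of individual sequences was first analyzed through regret \cite{linder,matloub}. Absolute distortion guarantees based on online conformal prediction \cite{aci} were introduced in \cite{occ} and extended to erasure channels in \cite{ppc}. The efficiency cost of conformal guarantees has been characterized in several settings \cite{srinivas,liu}, in terms of prediction set size and without a channel. Recent work on model-driven transmission considers queueing delay on fixed-rate links \cite{kunde} and protocols that reconcile predictor states \cite{psc}.

Causal protection against erasures is the subject of tree codes \cite{schulman} and streaming codes \cite{leong}. We use two ideas from this literature. One is information debt, due to Martinian \cite{martinian}; for messages of fixed size, codes that decode when the debt vanishes are given in \cite{idos}. The other is the use of time-invariant random linear codes to avoid a union bound over time, due to Sukhavasi and Hassibi \cite{sukhavasi}.

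The closest models without feedback are those of \cite{etezadi} and \cite{rudow}. Etezadi, Khisti, and Trott \cite{etezadi} relate a fixed rate to the recovery time after a burst, for Markov sources. Rudow and Rashmi \cite{rudow} allow messages of variable size and require each one to be recovered by a common deadline under bounded bursts. Here the predictor has arbitrary memory, the message sizes are arbitrary, and the constraint is on the fraction of slots in which decoding is not immediate. To our knowledge, the optimal rate expansion for this problem was not known, with or without feedback.

\subsection{Contributions}

We start from an arbitrary zero-delay code for the error-free channel and protect it against erasures. The contributions are as follows.
\begin{itemize}
\item We introduce \emph{cascade coding}, which uses no feedback. It gives a per-sequence distortion guarantee together with a per-sequence rate guarantee, with any expansion factor above $\kappa^*(A,\delta)$ (Theorem~\ref{th:main}).
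\item In the feedback model of \cite{ppc}, we attain any factor above $\delta/(\delta-A)$ (Theorem~\ref{th:fb}).
\item We prove that both factors are optimal among all deterministic zero-delay codes, for all $0<A<\delta<1$ (Theorem~\ref{th:conv}).
\item For the three channel models of \cite{ppc}, we obtain excess distortion $\mathcal O(1/T)$ without feedback. For the two stochastic models, the bound is of smaller order than in \cite{ppc} whenever the bound there is not already $\mathcal O(1/T)$, and it holds for all horizons at once (Theorem~\ref{th:channels}).
\end{itemize}

Section~\ref{sec:model} formulates the problem. Sections~\ref{sec:fb} and~\ref{sec:nofb} present the schemes with and without feedback, and Section~\ref{sec:conv} establishes their optimality. Section~\ref{sec:channels} treats specific channel models, and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

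\section{System Model}\label{sec:model}

The source is an arbitrary sequence $X_1,X_2,\dots$ over a finite alphabet $\cX$. In slot $t$, the transmitter maps $X^t$ to a packet $M_t\in\{0,1\}^*$ of $b_t$ bits. The receiver gets $M_t$ if $E_t=0$ and an erasure symbol if $E_t=1$. It then produces $\hat X_t$ from the channel outputs seen so far. \emph{With feedback}, $M_t$ may also depend on $E^{t-1}$. All codes are deterministic. The rate $R_T=\frac1T\sum_{t=1}^Tb_t$ counts erased packets as well, and the distortion measure $d$ takes values in $[0,D_{\max}]$ with $d(x,x)=0$. We write $\log$ for the binary logarithm, $x^+=\max\{x,0\}$, and $|U|$ for the length of a string $U$.

A \emph{reference code} is any zero-delay code for the error-free channel whose packets $U_t$ have at most $\Lambda$ bits, for some finite $\Lambda$. It may use shared predictors and shared side information that do not depend on the channel. We denote its reconstructions by $\tilde X_t$ and its rate by $R_T^{\rm ref}=\frac1T\sum_{t=1}^T|U_t|$.

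Two examples arise by mixing given predictors $\hat p_t$ with the uniform distribution in equal parts. Both have $\Lambda\le\log|\cX|+2$. The first is the lossless Shannon code, for which
\begin{align}\label{eq:logloss}
R_T^{\rm ref}\le\frac{L_T}T+2,\qquad L_T=-\sum_{t=1}^T\log\hat p_t(X_t\mid X^{t-1}).
\end{align}
The second is online conformal rate-distortion compression (OCRDC). For any target $D_0\in(0,D_{\max}]$, by \cite[Theorem 2]{ppc}, it has a constant $C_0$ such that, for all source sequences and all $T$,
\begin{align}\label{eq:refdist}
\frac1T\sum_{t=1}^Td(X_t,\tilde X_t)\le D_0+\frac{C_0}T.
\end{align}
The lossless code satisfies \eqref{eq:refdist} with $D_0=C_0=0$.

Fix a design erasure rate $A$ and a budget $\delta$, with $0<A<\delta<1$. For a constant $\gamma>0$, we measure the burstiness of an erasure sequence by
\begin{align}\label{eq:S}
S_T=\max_{0\le t\le T}\{Q_t-\gamma t\},\qquad Q_t=(Q_{t-1}+E_t-A)^+,\quad Q_0=0.
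\end{align}
Equivalently, $Q_t=\max_{0\le s\le t}\sum_{i=s+1}^t(E_i-A)$. If every window of $\tau$ slots has at most $A\tau+\sigma$ erasures, then $S_T\le\sigma$.

\begin{definition}[Achievable Expansion Factor]\label{def:ach}
A factor $\kappa\ge0$ is achievable at $(A,\delta)$ if there is a constant $c=c(A,\delta,\kappa)$ with the following property. For every $\Lambda$, there are $\gamma>0$ and $C<\infty$ such that every reference code with packets of at most $\Lambda$ bits admits a zero-delay code for the erasure channel satisfying
\begin{align}
\frac1T\sum_{t=1}^T\one\{\hat X_t\ne\tilde X_t\}&\le\delta+\frac{C(1+S_T)}T,\label{eq:req1}\\
R_T&\le\kappa R_T^{\rm ref}+c+\frac{C(1+S_T)}T\label{eq:req2}
\end{align}
for all $T$, all source sequences, and all erasure sequences.
\end{definition}

Since $c$ may not depend on the alphabet, uncompressed transmission does not qualify. For any distortion measure, \eqref{eq:refdist} and \eqref{eq:req1} imply
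\begin{align}\label{eq:dist}
\frac1T\sum_{t=1}^Td(X_t,\hat X_t)\le D_0+\delta D_{\max}+\frac{C_0+CD_{\max}(1+S_T)}T.
\end{align}

In both schemes below, the transmitter runs the reference code as if there were no erasures, so its context is never corrupted. Whenever the receiver has recovered $U^t$, it runs the reference decoder and outputs $\tilde X_t$.

\section{Online Rate Adaptation with Feedback}\label{sec:fb}
\subsection{Base Rate and Retransmission}

A long packet is a cheap target for an erasure, whereas short packets let a backlog build up. Both schemes balance these effects with a \emph{base rate} $\theta_t$. It is computed from \emph{loads} $\ell_t\in[1,\ell_{\max}]$, which are the lengths $|U_t|$ plus some overhead.

Take $\rho\ge1$ and $\alpha>0$ with $\alpha+\rho A<\delta$. Informally, each erasure may cost $\rho$ slots of the budget, and a fraction $\alpha$ of the slots is spent on spreading long messages. Set
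\begin{align}\label{eq:par}
\xi=\frac{\delta-\alpha-\rho A}6,\quad\Theta=\frac{\ell_{\max}}\alpha,\quad\omega=\frac\xi{2\Theta},\quad\gamma=\frac{\xi\omega}{2\rho},\quad W_t=\frac1\xi+\omega t.
\end{align}
The transmitter keeps a reserve $Z_t$, with $Z_1=W_1$, and applies the update
\begin{align}\label{eq:theta}
\theta_t=\frac{Z_t}{W_t},\qquad Z_{t+1}=Z_t+\ell_t-\alpha\theta_t.
\end{align}
Spending a fraction of a reserve is a familiar rule in energy harvesting \cite{shaviv}. Here the fraction decreases over time, so that burst lengths need not be known.

With feedback, we take $\rho=1$. The transmitter prefixes $U_t$ with the Elias code \cite{elias} of $|U_t|+1$, which gives a self-delimiting string of $\ell_t=|U_t|+2\lfloor\log(|U_t|+1)\rfloor+1$ bits. It appends this string to a buffer and sends the oldest $\lceil\theta_t\rceil$ bits, or the whole buffer if it is shorter. Bits leave the buffer when they are acknowledged. If the buffer is empty at the end of slot $t$, the receiver knows $U^t$.

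\subsection{Theoretical Guarantees}

As in \cite{ppc,neely}, the analysis uses a virtual queue. Ours is served at the base rate and is charged $\rho$ slots of service per erasure:
\begin{align}\label{eq:P}
P_t=\big(P_{t-1}+\ell_t-\theta_t(1-\rho E_t)\big)^+,\qquad P_0=0.
\end{align}

\begin{lemma}\label{lem:base}
There is a constant $C$, depending only on $(A,\delta,\alpha,\rho,\ell_{\max})$, such that for all loads, all erasure sequences, and all $T$,
\begin{align}
\sum_{t=1}^T\theta_t\le\frac1\alpha\sum_{t=1}^T\ell_t,\qquad\sum_{t=1}^T\one\{P_t>0\}\le\delta T+C(1+S_T).
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:base}.\end{proof}

\begin{theorem}\label{th:fb}
With feedback, every $\kappa>\kappa^{\rm fb}(A,\delta)=\delta/(\delta-A)$ is achievable at $(A,\delta)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:fb}.\end{proof}

In particular, the rate increase in the example of the Introduction cannot occur for this scheme.

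\section{Cascade Coding without Feedback}\label{sec:nofb}

Without feedback, the transmitter knows neither how many bits are missing nor which ones. We handle the first difficulty through the packet sizes and the second through the packet contents.

\subsection{Packet Sizes}

Any slot may have been erased. To cover this possibility, the transmitter repeats the slot's worth of bits over $\rho$ later slots, at $1/\rho$ times the speed. Those slots may be erased too, so they are covered in the same way. After $k$ levels, a constant background rate covers all further repetitions.

Formally, fix $\rho>1$ and an integer $k\ge0$. Let $q_{j,0}=0$ and $s_{0,t}=0$. For $j=1,\dots,k$, define
\begin{align}\label{eq:cascade}
s_{j,t}=\min\{\theta_t,\,q_{j,t-1}+\ell_t\},\qquad q_{j,t}=q_{j,t-1}+\ell_t-s_{j,t}+\rho s_{j-1,t}.
\end{align}
Queue $j$ holds the pending work of the first $j$ levels. The nominal size of packet $t$ is
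\begin{align}\label{eq:beta}
\beta_t=\rho^{-k}\theta_t+\sum_{j=1}^k\pi_js_{j,t},\qquad\pi_j=(\rho-1)\rho^{-j}.
\end{align}
It depends on the loads only. The \emph{information debt} of the receiver is
\begin{align}\label{eq:debt}
\Delta_t=\big(\Delta_{t-1}+\ell_t-(1-E_t)\beta_t\big)^+,\qquad\Delta_0=0.
\end{align}

\subsection{Packet Contents}

We identify a bit string with the infinite vector obtained by appending zeros. Given infinite binary matrices $G_0,G_1,\dots$, define the hash $h_t(z^t)=\bigoplus_{i=1}^tG_{t-i}z_i$ of strings $z_1,\dots,z_t$, with arithmetic modulo two.

\begin{lemma}\label{lem:hash}
Let $\epsilon\in(0,1]$ and $c_1=3\log(16/\epsilon)$. There are matrices $G_0,G_1,\dots$ with the following property. For all $n\ge1$, integers $m_i,r_i\ge0$, and strings $z_i\in\{0,1\}^{m_i}$ such that
\begin{align}\label{eq:hashcond}
z_1\ne0,\qquad\sum_{i=1}^nr_i\ge(1+\epsilon)\sum_{i=1}^nm_i+c_1n,
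\end{align}
there is an $i\le n$ for which the first $r_i$ bits of $h_i(z^i)$ are not all zero.
\end{lemma}
\begin{proof}See Appendix~\ref{app:hash}.\end{proof}

Fix such matrices. Choose $c_0=\mathcal O(\epsilon^{-1}\log(2/\epsilon))$ so that
\begin{align}\label{eq:c0}
4\lceil\log(m+1)\rceil+c_1\le\epsilon(m+c_0)\quad\text{for all integers }m\ge0,
\end{align}
which implies $c_0\ge c_1$. Use the loads $\ell_t=|U_t|+c_0$. Let $w_t$ be the $\lceil\log(|U_t|+1)\rceil$-bit binary expansion of $|U_t|$, least significant bit first, and let $n_t=\lceil\beta_t\rceil$. Packet $M_t$ consists of:
\begin{itemize}
\item a \emph{header}, made of the first $\lceil\epsilon n_t\rceil$ bits of $h_t(w^t)$;
\item a \emph{payload}, made of the first $n_t+\lceil\epsilon n_t\rceil$ bits of $h_t(U^t)$.
\end{itemize}

At time $t$, the receiver calls a sequence of $t$ strings of at most $\Lambda$ bits \emph{admissible} if encoding it reproduces all received packets and gives $\Delta_t=0$ under the observed erasures. If exactly one sequence is admissible, it is passed to the reference decoder. Otherwise the receiver outputs an arbitrary symbol.

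\subsection{Theoretical Guarantees}

The key property of the cascade is that its debt never exceeds the virtual queue \eqref{eq:P}, although the transmitter observes neither.

\begin{lemma}\label{lem:cascade}
For all loads and all erasure sequences, we have $\Delta_t\le P_t$ for all $t$, and
\begin{align}\label{eq:betasum}
\sum_{t=1}^T\beta_t\le\left(\sum_{j=1}^k(1-\rho^{-j})+\frac1{\rho^k\alpha}\right)\sum_{t=1}^T\ell_t\quad\text{for all }T.
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:cascade}.\end{proof}

Letting $\alpha$ approach $\delta-\rho A$ leads to the definition
\begin{align}\label{eq:kappa}
\kappa^*(A,\delta)=\inf_{\substack{k\in\{0,1,\dots\}\\1\le\rho<\delta/A}}F(k,\rho,\delta),\qquad F(k,\rho,\delta)=\sum_{j=1}^k(1-\rho^{-j})+\frac1{\rho^k(\delta-\rho A)}.
\end{align}

\begin{theorem}\label{th:main}
Without feedback, every $\kappa>\kappa^*(A,\delta)$ is achievable at $(A,\delta)$ by cascade coding. Moreover, the rate requirement holds in the stronger form
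\begin{align}\label{eq:mainrate}
R_T\le\kappa R_T^{\rm ref}+c\quad\text{for all $T$ and all source sequences.}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Since the packets do not depend on the erasures, one transmission can serve any number of receivers. Each receiver obtains \eqref{eq:dist} with its own value of $S_T$.

\section{Optimality of the Expansion Factors}\label{sec:conv}
\subsection{Protecting a Single Message}

The expression \eqref{eq:kappa} also arises when one message of unit size is spread over packets of sizes $y_1,\dots,y_m\ge0$. For an erasure set $\cS\subseteq\{1,\dots,m\}$, let $o(\cS)$ be the number of $t\in\{1,\dots,m\}$ with $\sum_{i\le t,\,i\notin\cS}y_i<1$. These are the slots in which too few bits have arrived, and they form an initial segment.

\begin{lemma}\label{lem:profile}
Let $A<D'<D''<1$ and $m\ge n_0=\lceil(1+1/A)/(D''-D')\rceil$. If $\sum_{i=1}^my_i<\kappa^*(A,D'')$, then for every $\rho\ge0$ there is a set $\cS$ with
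\begin{align}
o(\cS)\ge\rho|\cS|+(D'-\rho A)m.
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:profile}.\end{proof}

We also record some properties of the factor.

\begin{proposition}\label{prop:kappa}
(i) The function $\delta\mapsto\kappa^*(A,\delta)$ is right-continuous on $(A,1)$. (ii) If $\delta\ge2A$, then $\kappa^*(A,\delta)\le1+4A/\delta^2$. (iii) For fixed $r>1$ and $A\to0$,
\begin{align}
\kappa^*(A,rA)=(1+o(1))\frac{\ln(1/A)}{\ln r}.
\end{align}
\end{proposition}
\begin{proof}See Appendix~\ref{app:kappa}.\end{proof}

\subsection{Converse}

The converse uses the outage distortion $d(x,\hat x)=\one\{x\ne\hat x\}$, the alphabet $\cX=\{0,1\}^H$, and the Markov predictor
\begin{align}\label{eq:sticky}
\hat p_t(x\mid x^{t-1})=\tfrac12\one\{x=x_{t-1}\}+2^{-H-1},
\end{align}
where $x_0$ is fixed. It covers all deterministic zero-delay codes, including those not built from a reference code.

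\begin{theorem}\label{th:conv}
Let $0<A<D<1$ and $0\le\kappa<\kappa^*(A,D)$. There are $\sigma<\infty$ and $\eta>0$ such that the following holds for all sufficiently large $H$. For every zero-delay code without feedback, there are a source sequence and an erasure sequence, with at most $A\tau+\sigma$ erasures in every window of $\tau$ slots, for which
\begin{align}\label{eq:conv}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\one\{\hat X_t\ne X_t\}>D\quad\text{or}\quad\limsup_{T\to\infty}\left(R_T-\kappa\frac{L_T}T\right)>\eta\log|\cX|.
\end{align}
The same statement holds for codes with feedback if $0\le\kappa<\kappa^{\rm fb}(A,D)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

Suppose that such a $\kappa$ were achievable at $(A,D)$, and apply Definition~\ref{def:ach} to the lossless code \eqref{eq:logloss}. The two limits in \eqref{eq:conv} would be at most $D$ and $c+2\kappa$, which is impossible for large $H$. Hence \emph{the infimum of the achievable factors is exactly $\kappa^*(A,\delta)$ without feedback and exactly $\delta/(\delta-A)$ with feedback}. The values remain the same if $c$ is allowed to grow as $o(\log|\cX|)$.

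Proposition~\ref{prop:kappa} therefore shows when feedback is valuable. If $A\ll\delta^2$, both factors are close to one. If $\delta=rA$ and $A\to0$, the factor with feedback stays at $r/(r-1)$, while the factor without it grows logarithmically.

\section{Deterministic and Stochastic Erasure Channels}\label{sec:channels}

We now bound $S_T$ for the channels of \cite{ppc}. Let $\psi(\tau)=o(\tau)$. We say that a channel has \emph{erasure rate $A_0$} in each of the following cases.
\begin{itemize}
\item \emph{Deterministic:} every window of $\tau$ slots has at most $A_0\tau+\psi(\tau)$ erasures.
\item \emph{Time-varying:} the erasures are independent, and their probabilities sum to at most $A_0\tau+\psi(\tau)$ over every window of $\tau$ slots.
\item \emph{Gilbert-Elliott:} the erasure probability is a function of an irreducible two-state Markov chain, with steady-state mean $A_0$.
\end{itemize}

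\begin{theorem}\label{th:channels}
Let $D\in(0,D_{\max}]$ and $A_0<A<\delta<D/D_{\max}$. Take a reference code satisfying \eqref{eq:refdist} with $D_0\le D-\delta D_{\max}$, and apply the code of Theorem~\ref{th:main} or of Theorem~\ref{th:fb}. For each channel above with erasure rate $A_0$, there is a constant $C'$ such that, for every $p\in(0,1)$, with probability at least $1-p$,
\begin{align}\label{eq:final}
\frac1T\sum_{t=1}^Td(X_t,\hat X_t)\le D+\frac{C'\log(2/p)}T
\end{align}
simultaneously for all $T$ and all source sequences. For the deterministic channel, the right-hand side can be replaced by $D+C'/T$. The latter bound also holds, with $C'$ depending on the erasure sequence, whenever $\frac1T\sum_{t\le T}E_t$ converges to a limit of at most $A$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:channels}.\end{proof}

The code depends on the channel only through $A$. Taking $A$ to be the design threshold of \cite{ppc} therefore requires no further prior knowledge. Table~\ref{tab} compares the results. The last part of the theorem also covers almost every realization of any stationary ergodic erasure process with mean at most $A$.

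\begin{table}[h]
\centering
\caption{Guarantees over erasure channels. The three channel rows give the order of the excess distortion.}\label{tab}
\begin{tabular}{lll}
\hline
& \cite[Theorems 3--5]{ppc} & Cascade coding\\
\hline
Feedback & every slot & none\\
Rate guarantee & none & \eqref{eq:mainrate}, optimal factor\\
Deterministic & $1/T$ & $1/T$\\
Time-varying & $(\psi(T)+\log(2/p))/T$, fixed $T$ & $\log(2/p)/T$, all $T$\\
Gilbert-Elliott & $\sqrt{\log(T/p)/T}+\log(2/p)/T$, fixed $T$ & $\log(2/p)/T$, all $T$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}

Per-sequence distortion guarantees for prediction-powered communication do not require feedback. We have determined the exact worst-case rate expansion that they require, both with and without it.

The results are information-theoretic. The additive overhead $c$ makes them most relevant when a slot carries many bits, as with a video frame or a group of tokens. The constants in the $1/T$ terms have not been optimized and can be much larger than those of \cite{ppc}. The hash matrices come from an existence argument, and decoding is by exhaustive search. Efficient constructions with small overhead, and the optimal factors for randomized codes, remain open.

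\appendix
\subsection{Proof of Lemma \ref{lem:base}}\label{app:base}

The update \eqref{eq:theta} can be written as $\theta_{t+1}=\theta_t+(\ell_t-(\alpha+\omega)\theta_t)/W_{t+1}$. Since $\alpha+\omega<1<W_{t+1}$, this is a convex combination of $\theta_t$ and $\ell_t/(\alpha+\omega)\in[1,\Theta]$. As $\theta_1=1$, we obtain
\begin{align}\label{eq:thetabd}
1\le\theta_t\le\Theta,\qquad\theta_{t+1}-\theta_t\ge-\theta_t/W_{t+1}.
\end{align}
In particular $Z_{T+1}\ge W_{T+1}\ge Z_1$, and summing \eqref{eq:theta} gives the first claim.

For the second claim, fix $T$ and let $t_0=\lceil S_T/\gamma\rceil$. We may assume $t_0\le T$, since otherwise $T\le S_T/\gamma$ and there is nothing to prove. By \eqref{eq:S},
\begin{align}\label{eq:Qsmall}
\rho Q_t\le2\rho\gamma t=\xi\omega t\le\xi W_t\quad\text{for }t_0\le t\le T.
\end{align}

\textbf{A potential function.} Let $I_t=\one\{P_t>0\}$ and $\delta_1=\alpha+\rho A+\xi=\delta-5\xi$. For $t_0\le t\le T$, define
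\begin{align}\label{eq:V}
V_t=Z_{t+1}+\rho\theta_{t+1}Q_t-P_t\le(1+\xi)\theta_{t+1}W_{t+1}.
\end{align}
We have $P_t-P_{t-1}\le\ell_t-\theta_tI_t+\rho\theta_tE_t$: equality holds if $I_t=1$, and the left side is nonpositive if $I_t=0$. Also $Q_t-Q_{t-1}\ge E_t-A$. With \eqref{eq:thetabd} and \eqref{eq:Qsmall}, this gives, for $t_0<t\le T$,
\begin{align}
V_t-V_{t-1}&=\ell_t-\alpha\theta_t+\rho\theta_t(Q_t-Q_{t-1})+\rho Q_t(\theta_{t+1}-\theta_t)-(P_t-P_{t-1})\nonumber\\
&\ge\theta_t(I_t-\delta_1).\label{eq:drift}
\end{align}

\textbf{The initial backlog.} Let $t_1$ be the first $t\in[t_0,T]$ with $P_t=0$, or $T+1$ if there is none. Suppose $t_1>t_0$. Each slot increases $P_t$ by at most $\rho\Theta$, so $V_{t_0}\ge-\rho\Theta t_0$. By \eqref{eq:drift}, $V_t$ grows by at least $5\xi$ in each slot $t_0<t<t_1$. By \eqref{eq:V}, $V_{t_1-1}\le2\Theta W_{t_1}=2\Theta/\xi+\xi t_1$. Thus
\[
5\xi(t_1-1-t_0)\le\rho\Theta t_0+2\Theta/\xi+\xi t_1.
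\]
In all cases, $t_1$ is therefore at most a constant times $1+S_T$. If $t_1\ge T$, the claim follows.

\textbf{The remaining slots.} Put $v_t=V_t/W_{t+1}$. We claim that $1\le v_t\le2\Theta$ for $t_1\le t\le T$. The upper bound follows from \eqref{eq:V}. If $I_t=0$, then $V_t\ge Z_{t+1}\ge W_{t+1}$. If $I_t=1$, then by induction $V_t\ge W_t+5\xi\ge W_{t+1}$.

Now let $t_1<t\le T$. If $I_t=1$, we use $V_{t-1}\le(1+\xi)\theta_tW_t$. If $I_t=0$, then $P_{t-1}\le\theta_t$ by \eqref{eq:P}, so $V_{t-1}\ge\theta_t(W_t-1)\ge(1-\xi)\theta_tW_t$. In both cases, \eqref{eq:drift} yields
\[
\frac{V_t}{V_{t-1}}\ge1+\frac{I_t-\delta_1-2\xi}{W_t}.
\]
The last fraction has magnitude at most $1/W_t\le\xi<1/6$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $W_t\ln(W_{t+1}/W_t)\le\omega\le\xi$, we get
\[
I_t-\delta_1-4\xi\le W_t(\ln v_t-\ln v_{t-1})\le W_t\ln v_t-W_{t-1}\ln v_{t-1}.
\]
The right side telescopes to at most $W_T\ln(2\Theta)\le2\Theta/\xi+\xi T$. Hence $\sum_{t=1}^TI_t\le t_1+\delta T+2\Theta/\xi$, as required.

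\subsection{Proof of Theorem \ref{th:fb}}\label{app:fb}

The buffer size obeys \eqref{eq:P} with $\rho=1$ and with $\lceil\theta_t\rceil$ in place of $\theta_t$, so it is at most $P_t$. Lemma~\ref{lem:base} then gives \eqref{eq:req1}.

Received packets carry at most $\sum_t\ell_t$ bits in total, and erased packets at most $T+\sum_t\theta_tE_t$. Let $t_0$ be as above. If $t_0<T$, summation by parts with \eqref{eq:thetabd} and \eqref{eq:Qsmall} gives
\[
\sum_{t=t_0+1}^T\theta_t(E_t-A)\le\sum_{t=t_0+1}^T\theta_t(Q_t-Q_{t-1})\le\theta_{T+1}Q_T+\sum_{t=t_0+1}^TQ_t(\theta_t-\theta_{t+1})\le T+\xi\sum_{t=1}^T\theta_t.
\]
The slots $t\le t_0$ contribute at most $\Theta t_0$ to $\sum_t\theta_tE_t$. By Lemma~\ref{lem:base},
\[
\sum_{t=1}^Tb_t\le\left(1+\frac{A+\xi}\alpha\right)\sum_{t=1}^T\ell_t+2T+\Theta t_0.
\]
As $\alpha\uparrow\delta-A$, we have $\xi\to0$ and the factor tends to $\delta/(\delta-A)$. Finally, for every $\epsilon>0$, the difference $\ell_t-(1+\epsilon)|U_t|$ is bounded above by a constant depending only on $\epsilon$. Choosing $\alpha$ and $\epsilon$ in terms of $(A,\delta,\kappa)$ proves \eqref{eq:req2}.

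\subsection{Proof of Lemma \ref{lem:hash}}\label{app:hash}

Draw all matrix entries independently and uniformly, and fix a tuple satisfying \eqref{eq:hashcond}. The vector $h_i(z^i)$ equals $G_{i-1}z_1$ plus a function of $G_0,\dots,G_{i-2}$, and the earlier hashes depend only on $G_0,\dots,G_{i-2}$. Since $z_1\ne0$, the hashes are independent and uniform. The tuple therefore violates the lemma with probability $2^{-\sum_ir_i}$.

Since $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/4$, condition \eqref{eq:hashcond} implies
\[
\sum_ir_i\ge\frac\epsilon4\sum_ir_i+\left(1+\frac\epsilon4\right)\sum_im_i+\frac34c_1n.
\]
There are at most $2^{\sum_im_i}$ choices of the strings, and $\sum_{j\ge0}2^{-\epsilon j/4}\le8/\epsilon$. The probability that some tuple violates the lemma is thus at most
\[
\sum_{n\ge1}\left((8/\epsilon)^2\,2^{-3c_1/4}\right)^n\le\sum_{n\ge1}4^{-n}<1.
\]

\subsection{Proof of Lemma \ref{lem:cascade}}\label{app:cascade}

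Summing \eqref{eq:cascade} over $t\le T$ gives $\sum_ts_{j,t}\le\sum_t\ell_t+\rho\sum_ts_{j-1,t}$. By induction on $j$, we have $\sum_ts_{j,t}\le\frac{\rho^j-1}{\rho-1}\sum_t\ell_t$. Multiplying by $\pi_j$ and using Lemma~\ref{lem:base} proves \eqref{eq:betasum}.

To bound the debt, consider an auxiliary cascade with infinitely many levels, in which only the erased slots are repeated. With $q'_{j,0}=s'_{0,t}=0$, let, for all $j\ge1$,
\[
s'_{j,t}=\min\{\theta_t,\,q'_{j,t-1}+\ell_t\},\qquad q'_{j,t}=q'_{j,t-1}+\ell_t-s'_{j,t}+\rho E_ts'_{j-1,t}.
\]
The maps $y\mapsto\min\{\theta_t,y\}$ and $y\mapsto(y-\theta_t)^+$ are nondecreasing. Induction on $t$ therefore gives $s'_{j,t}\le s_{j,t}$ and $q'_{j,t}\le q_{j,t}$ for $j\le k$. Since $s'_{j,t}\le\theta_t$ and $\sum_{j>k}\pi_j=\rho^{-k}$, it follows that
\[
\beta'_t:=\sum_{j\ge1}\pi_js'_{j,t}\le\beta_t.
\]

Next, $q'_{j,t}\le P_t$ for all $j$. Indeed, suppose this holds at time $t-1$, and put $y=P_{t-1}+\ell_t$. Then $q'_{j,t}\le(y-\theta_t)^++\rho E_t\min\{\theta_t,y\}$. For $E_t=0$, the right side equals $P_t$. For $E_t=1$, it equals $y+(\rho-1)\min\{\theta_t,y\}\le y+(\rho-1)\theta_t=P_t$.

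The weights $\pi_j$ sum to one, so $\Gamma_t=\sum_{j\ge1}\pi_jq'_{j,t}$ lies in $[0,P_t]$. Because $\rho\pi_j=\pi_{j-1}$ for $j\ge2$,
\[
\Gamma_t=\Gamma_{t-1}+\ell_t-(1-E_t)\beta'_t\ge\Gamma_{t-1}+\ell_t-(1-E_t)\beta_t.
\]
Comparing with \eqref{eq:debt} and using $\Gamma_t\ge0$, we conclude by induction that $\Delta_t\le\Gamma_t\le P_t$.

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\textbf{Rate.} By continuity, we can choose $k$, $\rho>1$, $\alpha\in(0,\delta-\rho A)$, and $\epsilon\in(0,1]$ such that $1+2\epsilon$ times the factor in \eqref{eq:betasum} is at most $\kappa$. These choices depend only on $(A,\delta,\kappa)$. Since $b_t=n_t+2\lceil\epsilon n_t\rceil\le(1+2\epsilon)\beta_t+5$, we obtain \eqref{eq:mainrate} with $c=\kappa c_0+5$.

\textbf{At most one sequence is admissible.} Let $U^t$ and $\bar U^t$ both be admissible. The length of packet $i$ is strictly increasing in $n_i$, so the two sequences have the same $n_i$ in every received slot. They then have the same header and the same payload in those slots. Zero debt implies, for every $s\le t$,
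\begin{align}\label{eq:ballot}
\sum_{i=s}^t(1-E_i)n_i\ge\max\left\{\sum_{i=s}^t(|U_i|+c_0),\ \sum_{i=s}^t(|\bar U_i|+c_0)\right\}.
\end{align}

Suppose that the lengths $|U_i|$ and $|\bar U_i|$ first differ at $i=s$. For $s\le i\le t$, let $z_i=w_i\oplus\bar w_i$, padded to $m_i=|w_i|+|\bar w_i|$ bits, and let $r_i=(1-E_i)\lceil\epsilon n_i\rceil$. Averaging the two bounds in \eqref{eq:ballot} and using \eqref{eq:c0} gives $\sum_ir_i\ge\sum_i(2m_i+c_1)$. By linearity and time invariance, $h_i(w^i)\oplus h_i(\bar w^i)=h_{i-s+1}(z_s,\dots,z_i)$. Lemma~\ref{lem:hash} then shows that some received header differs, a contradiction.

All lengths therefore agree. Suppose that the strings first differ at $i=s$. Take $z_i=U_i\oplus\bar U_i$, $m_i=|U_i|$, and $r_i=(1-E_i)(n_i+\lceil\epsilon n_i\rceil)$. By \eqref{eq:ballot}, $\sum_ir_i\ge(1+\epsilon)\sum_i(m_i+c_0)$. As $c_0\ge c_1$, Lemma~\ref{lem:hash} shows that some received payload differs, again a contradiction.

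\textbf{Distortion.} If $P_t=0$, then $\Delta_t=0$ by Lemma~\ref{lem:cascade}. The true sequence is then the unique admissible one, and $\hat X_t=\tilde X_t$. Lemma~\ref{lem:base} with $\ell_{\max}=\Lambda+c_0$ gives \eqref{eq:req1}.

\subsection{Proof of Lemma \ref{lem:profile}}\label{app:profile}

Suppose that, for some $\rho\ge0$,
\begin{align}\label{eq:contra}
o(\cS)<\rho|\cS|+(D'-\rho A)m\quad\text{for all }\cS.
\end{align}
We may assume $\rho\ge1$. To see this, let $\rho<1$, take any $\cS$, and add to it all slots after the first $o(\cS)$. The resulting set $\cS'$ has $o(\cS')=m$ and $|\cS'|\le|\cS|+m-o(\cS)$. Applying \eqref{eq:contra} to $\cS'$ gives $0<(1-D')m<\rho(|\cS'|-Am)\le|\cS'|-Am$. Hence $o(\cS)<|\cS|+(D'-A)m$, which is \eqref{eq:contra} with $\rho=1$.

Taking $\cS=\emptyset$ shows that $\rho<D'/A$. Put $\varphi=(D''-\rho A)m\in(0,m)$. Since $m\ge n_0$, we have $\varphi\ge(D'-\rho A)m+\rho+1$. Let $B(a)$ be the sum of the $a$ largest sizes, interpolated linearly on $[0,m]$. The function $B$ is concave and nondecreasing, with $B(0)=0$. We claim that
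\begin{align}\label{eq:step}
B(\rho x+\varphi)\ge B(x)+1\quad\text{whenever }x\ge0\text{ and }\rho x+\varphi\le m.
\end{align}
Let $a=\lceil x\rceil$ and $n=\lfloor\rho x+\varphi\rfloor$. Then $n\ge\rho a+(D'-\rho A)m>a$. Let $\cS$ index the $a$ largest of $y_1,\dots,y_n$. By \eqref{eq:contra}, $o(\cS)<n$, so the other $n-a$ of these sizes sum to at least one. The $i$th largest of $y_1,\dots,y_n$ is at most the $i$th largest of $y_1,\dots,y_m$. Hence $B(n)-B(a)\ge1$, which implies \eqref{eq:step}.

Set $x_0=m$ and $x_{j+1}=(x_j-\varphi)/\rho$ as long as $x_j\ge\varphi$. The recursion stops at some $x_k\in[0,\varphi)$, with $x_k=\rho^{-k}m-\varphi\sum_{j=1}^k\rho^{-j}$. By \eqref{eq:step}, $B(\varphi)\ge1$, so concavity gives $B(x_k)\ge x_k/\varphi$. Applying \eqref{eq:step} $k$ times yields
\[
\sum_{i=1}^my_i=B(m)\ge k+\frac{x_k}\varphi=F(k,\rho,D'')\ge\kappa^*(A,D''),
\]
which contradicts the hypothesis.

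\subsection{Proof of Proposition \ref{prop:kappa}}\label{app:kappa}

(i) Let $\delta<\delta'<1$. Clearly $\kappa^*(A,\delta')\le\kappa^*(A,\delta)$, so it suffices to consider pairs with $F(k,\rho,\delta')\le\bar\kappa=\kappa^*(A,\delta)+1$. Concavity of $j\mapsto1-\rho^{-j}$ gives $\frac k2(1-\rho^{-k})\le\bar\kappa$. Hence $\rho^k\le2$ or $k\le4\bar\kappa$, and in both cases $\rho^k\le\Pi=\max\{2,A^{-4\bar\kappa}\}$.

Put $\lambda=(\delta-A)/(\delta'-A)$ and $\rho'=1+\lambda(\rho-1)$. Then $\rho^\lambda\le\rho'\le\rho$ and $\delta-\rho'A=\lambda(\delta'-\rho A)$. It follows that $F(k,\rho',\delta)\le\lambda^{-1}\Pi^{1-\lambda}F(k,\rho,\delta')$. Thus $\kappa^*(A,\delta)\le\lambda^{-1}\Pi^{1-\lambda}\kappa^*(A,\delta')$, and $\lambda\to1$ as $\delta'\downarrow\delta$.

(ii) Take $k=1$ and $\rho=\delta/(2A)$.

(iii) Put $z=\ln(1/A)$. For $1<\rho<r$ and $k=\lceil z/\ln\rho\rceil$, we have $F(k,\rho,rA)\le k+1/(r-\rho)$. Letting $A\to0$ and then $\rho\uparrow r$ gives the upper bound. For the lower bound, we may assume $F(k,\rho,rA)\le z^2$, so that $\rho^k\ge1/(rAz^2)$. For small $A$, at least $(k\ln\rho-\ln z)/\ln\rho\ge(z-\ln r-3\ln z)/\ln r$ indices $j\le k$ then satisfy $\rho^j\ge z$. Each contributes at least $1-1/z$ to $F$.

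\subsection{Proof of Theorem \ref{th:conv}}\label{app:conv}

Let $\kappa^\circ$ denote $\kappa^*$ or $\kappa^{\rm fb}$, according to the case. By right-continuity, we can choose
\[
D<D'<D''<1,\qquad\kappa<\kappa_1<\kappa_2<\kappa^\circ(A,D'').
\]
Put $\nu=\kappa_1/\kappa_2<1$, take $n_0$ from Lemma~\ref{lem:profile}, and let $N$ be a large integer fixed below. Given the code, we build the source and erasure sequences in \emph{blocks} of at most $N$ slots.

\textbf{The source within a block.} Fix everything before the block. Consider the channel output sequences for the next $t\le N$ slots that contain fewer than $\nu H$ bits in total. Each slot is erased or has a length in $\{0,\dots,H\}$, so there are at most $N(H+2)^N2^{\nu H}$ such sequences. For large $H$, this number is below $2^H$. Hence some $u\in\cX$ is not the receiver's output at the end of any of them. The source repeats $u$ throughout the block.

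Number the slots of the block from one, and put $x_t=\min\{b_t/H,\kappa_1+1\}$. By the choice of $u$, the receiver errs in slot $t$ whenever $\sum_{i\le t}(1-E_i)x_i<\nu$. To a block with $n$ slots, $a$ erasures, and $e$ errors, assign the vector
\[
g=\left(An-a,\ \ e-D'n+n_0,\ \ \sum_{t=1}^nx_t-\kappa_1+\frac{\kappa_1n}N\right).
\]
Its Euclidean norm is at most a constant $\bar g$ that depends only on $(N,n_0,\kappa_1)$. We now show that, \emph{for every $\lambda\in[0,\infty)^3$, the length and erasures of the block can be chosen so that $\langle\lambda,g\rangle\ge0$}.

\textbf{Choosing a block without feedback.} The sizes $x_1,\dots,x_N$ obtained by repeating $u$ do not depend on the erasures. Let $n$ be the first index with $x_1+\dots+x_n>\kappa_1$, or $N$ if there is none. Then $g_3\ge0$.

If $n\le n_0$ or $\lambda_2=0$, erase nothing. Then $g_1\ge0$ and $\lambda_2g_2\ge0$. Otherwise, apply Lemma~\ref{lem:profile} with $m=n-1$, $y_i=x_i/\nu$, and $\rho=\lambda_1/\lambda_2$. This is allowed because $\sum_{i\le m}y_i\le\kappa_2$. Erasing the resulting set $\cS$ gives $e\ge o(\cS)$, and so
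\[
\rho g_1+g_2\ge(D'-\rho A)(m-n)+n_0\ge0.
\]

\textbf{Choosing a block with feedback.} If $\lambda_1A\ge\lambda_2D'$, take $n=N$ and erase nothing. Then $\langle\lambda,g\rangle\ge(\lambda_1A-\lambda_2D')N\ge0$.

Otherwise, erase packet $t$ exactly when $\lambda_3x_t\ge\lambda_1(1-A/D')$. End the block when the received sizes first sum to at least $\nu$, or after $N$ slots. Then $e\ge n-1$, so $g_2\ge(1-D')n$. Using $\lambda_2\ge\lambda_1A/D'$, we obtain
\[
\langle\lambda,g\rangle\ge\sum_{t=1}^n\left[\lambda_1\left(\frac A{D'}-E_t\right)+\lambda_3x_t\right]-\lambda_3\kappa_1\left(1-\frac nN\right).
\]
By the erasure rule, the bracket is nonnegative in an erased slot. In a received slot, it is at least $\lambda_3x_tD'/(D'-A)\ge\lambda_3\kappa_2x_t$. If $n=N$, the subtracted term vanishes. If $n<N$, the brackets sum to at least $\lambda_3\kappa_2\nu=\lambda_3\kappa_1$. In both cases $\langle\lambda,g\rangle\ge0$.

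\textbf{Combining blocks.} We use Blackwell's approachability argument \cite{blackwell}. A \emph{round} starts with $K$ blocks. Let $Y_j$ be the sum of the vectors of its first $j$ blocks, and choose block $j$ using $\lambda=(-Y_{j-1})^+$, with the positive part taken coordinatewise. Then
\[
\|(-Y_j)^+\|^2\le\|\lambda-g\|^2\le\|(-Y_{j-1})^+\|^2+\bar g^2.
\]
Every coordinate of $Y_K$ is therefore at least $-\bar g\sqrt K$.

End the round with $n_{\rm pad}=\lceil\bar g\sqrt K/A\rceil$ erasure-free slots that repeat the last symbol. By the first coordinate of $Y_K$, at most a fraction $A$ of the round is erased. Concatenate infinitely many rounds. A window meets at most two rounds partially, so the erasure constraint holds with $\sigma=2(KN+n_{\rm pad})$.

Let $T$ be the end of a round, and let $J\le T$ be the number of blocks so far. Put $\zeta=(n_{\rm pad}+\bar g\sqrt K)/K$. The other two coordinates and \eqref{eq:sticky} give
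\begin{align}\label{eq:three}
\frac1T\sum_{t=1}^T\one\{\hat X_t\ne X_t\}\ge D'-\zeta-\frac{n_0J}T,\qquad\frac{R_T}H\ge\frac{\kappa_1J}T-\frac{\kappa_1}N-\zeta,\qquad L_T\le JH+T.
\end{align}
Set $\mu=(D'-D)/(2n_0)$ and $\eta=(\kappa_1-\kappa)\mu/2$. Choose first $N$, then $K$, and then $H$ large enough that
\[
\zeta\le\frac{D'-D}2,\qquad\frac{\kappa_1}N+\zeta+\frac\kappa H<\eta.
\]
Neither $\sigma$ nor $\eta$ depends on $H$ or on the code. If the first alternative in \eqref{eq:conv} fails, then \eqref{eq:three} forces $\liminf J/T\ge\mu$ along the ends of rounds. Along these times,
\[
\liminf\frac1H\left(R_T-\kappa\frac{L_T}T\right)\ge(\kappa_1-\kappa)\mu-\frac{\kappa_1}N-\zeta-\frac\kappa H>\eta,
\]
which gives the second alternative.

\subsection{Proof of Theorem \ref{th:channels}}\label{app:channels}

By \eqref{eq:dist}, it suffices to bound $S_\infty=\sup_TS_T$, which does not depend on the source. For the deterministic channel, $S_\infty\le\sup_{\tau\ge1}(\psi(\tau)-(A-A_0)\tau)^+<\infty$. If the erasure frequency converges to $\bar e\le A$, then $Q_t\le2\max_{s\le t}|\sum_{i\le s}(E_i-\bar e)|=o(t)$, and again $S_\infty<\infty$.

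For the stochastic channels, we claim that there are $\lambda>0$ and $K<\infty$ with
\begin{align}\label{eq:mgf}
\mathbb E\exp\left(\lambda\sum_{i=s+1}^t(E_i-A)\right)\le K\quad\text{for all }0\le s<t.
\end{align}
For independent erasures and $\tau=t-s$, the left side is at most $\exp((e^\lambda-1)(A_0\tau+\psi(\tau))-\lambda A\tau)$. This is bounded in $\tau$ once $\lambda$ is small enough that $(e^\lambda-1)A_0<\lambda A$.

For the Gilbert-Elliott channel, the time-averaged state distribution converges to the steady state from either initial state. Hence there is an $m$ such that, given the past, the next $m$ slots contain at most $Am-1$ erasures in expectation. By Hoeffding's lemma, the conditional exponential moment of these $m$ terms is at most $\exp(-\lambda+\lambda^2m^2/8)$, which equals one for $\lambda=8/m^2$. Splitting the interval into groups of $m$ slots and a remainder gives \eqref{eq:mgf} with $K=e^{\lambda m}$.

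Markov's inequality and a union bound over $s<t$ now give, for $r\ge0$,
\[
\Pr[S_\infty>r]\le\sum_{t\ge1}tKe^{-\lambda(r+\gamma t)}=K'e^{-\lambda r},\qquad K'<\infty.
\]
Taking $r=\lambda^{-1}(\ln(K'/p))^+$ and substituting in \eqref{eq:dist} proves \eqref{eq:final}.

\end{document}
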